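# The Value of Hypothesis Testing in Generalization Bounds for Noisy, Iterative Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghifam, Negrea, Khisti, Roy and Dziugaite (2020) bound the generalization error of Langevin dynamics using a prior that tests, along the trajectory, which of two candidate points is in the training set. We determine how much this test can gain when the model, surrogate loss and schedule may all be redesigned. For learning parities on $d$ bits from $2d\le n\le 2^{d/48}$ examples, the smallest achievable value of their bound is $\Theta(d/n)$, and no other prior in their framework does better on the trajectory. Without the test the optimum is $\Theta(d^{3/2}/n)$. The optimum of the earlier gradient-norm bound is $\Theta(d/\sqrt n)$, and the Lipschitz form of the bound is always vacuous. A simulation theorem shows that $\sqrt d$ is the largest possible gain for any problem with $d$-bit examples. The lower bounds follow from a theorem that assumes nothing about the gradients, the dimension or the number of steps: to learn a parity from $2^{o(d)}$ examples, noisy gradient descent must spend signal-to-noise energy $\Omega_\varepsilon(d)$ on each of $(1-\varepsilon)d$ individual examples. The count is asymptotically exact, and the order of the energy is optimal.

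## 1 Introduction

A learner receives an IID sample $S=(Z_1,\dots,Z_n)$ from a distribution $\mathcal D$ on $\mathcal Z$ and returns a parameter $W$. For a loss with values in $[0,1]$, its expected generalization error $\mathrm{EGE}$ is the expected difference between the risk and the empirical risk of $W$. Langevin dynamics (LD), with surrogate loss $\tilde\ell$, step sizes $\eta_t$ and inverse temperatures $\beta_t$, computes

$$W_t=W_{t-1}-\frac{\eta_t}{n}\sum_{i=1}^n\nabla\tilde\ell(Z_i,W_{t-1})+\sqrt{2\eta_t/\beta_t}\;\xi_t,\qquad t=1,\dots,T,$$

where the $\xi_t$ are independent standard Gaussian vectors. Dividing each increment by its noise scale gives

$$Y_t=\sum_{i=1}^n g_t(Z_i)+\xi_t,\tag{1}$$

with $g_t(z)=-n^{-1}\sqrt{\beta_t\eta_t/2}\;\nabla\tilde\ell(z,W_{t-1})$.

Following Pensia et al. [16], several works bound $\mathrm{EGE}$ by the information that this trajectory carries about the sample [13, 15]. Haghifam et al. [9] do so in the supersample setting of Steinke and Zakynthinou [19]. Let $\tilde Z=(Z_{u,i})$ be a $2\times n$ IID array, let $U$ be uniform on $\{1,2\}^n$, and let $J$ be uniform on $[n]$, all independent. The training examples are $Z_i=Z_{U_i,i}$. Put $\mathcal G=\sigma(\tilde Z,U,J)$ and $\zeta_t=g_t(Z_{1,J})-g_t(Z_{2,J})$. Let $\Delta_t$ be the log-likelihood ratio of $U_J=1$ against $U_J=2$ after $t$ steps, given $(\tilde Z,U_{J^c},J)$.

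**Theorem 1.1** ([9, Thm. 4.2]). *For LD,*

$$\mathrm{EGE}\le B_{\rm test}:=\inf_{\theta:\mathbb R\to[0,1]}\mathbb E\sqrt{\mathbb E^{\mathcal G}\sum_t\|\zeta_t\|^2\big(\mathbf 1\{U_J=1\}-\theta(\Delta_{t-1})\big)^2}.$$

An extension to minibatches appears in [17]. We compare $B_{\rm test}$ with four related bounds.

- $B_{\rm Lip}$ replaces $\|\zeta_t\|$ by $2L_t$, where $L_t$ is a deterministic bound on $\|g_t\|$. This is [9, Cor. 4.5].
- $B_{\rm norm}=(\mathbb E\sum_t\|g_t(Z_J)\|^2)^{1/2}$ is, up to a constant, the bound of Li et al. [13, Thm. 9].
- $B_{\rm flat}=\frac12\mathbb E(\mathbb E^{\mathcal G}\sum_t\|\zeta_t\|^2)^{1/2}$ is Theorem 1.1 with no test, that is, with $\theta\equiv\frac12$.
- $B_{\rm prior}=\inf_P\mathbb E\sqrt{2\,\mathrm{KL}(Q\|P)}$, where $Q$ is the law of the trajectory given $\mathcal G$, and $P$ is any law on trajectories determined by $(\tilde Z,U_{J^c},J)$. This is the best result of applying [9, Thm. 3.7] to the trajectory, and $B_{\rm prior}\le B_{\rm test}\le B_{\rm flat}$.

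In [9] the benefit of the test is shown by experiment, and the authors note the difficulty of quantifying it analytically. For one fixed algorithm, the ratio $B_{\rm flat}/B_{\rm test}$ can be made arbitrarily large by training for longer than necessary. We therefore ask how small each bound can be over *all* algorithms that solve a given problem. This requires lower bounds for algorithms whose gradients are adaptive and unbounded.

Known limitations of information-theoretic bounds [3, 10, 14], and known memorization results [6], concern problems where the output itself carries much information about the sample. Parities are different: with $n\ge2d$, Gaussian elimination outputs the target except with probability $2^{-d}$, so its output reveals almost nothing about the sample.

Closer to our setting, Abbe et al. [1] show that full-batch gradient descent can simulate any learner when its gradients are precise enough, and reduces to statistical queries when they are coarse enough. Lower bounds are also known under limits on communication [18], under pan-privacy and shuffle privacy [7], and for private selection from Gaussian-noised sums [2]. Each of those lower bounds restricts the influence of every example. The bounds $B_{\rm test}$, $B_{\rm flat}$ and $B_{\rm norm}$ control only averages, so an algorithm may keep them small while reading some adaptively chosen examples in full. To our knowledge, no earlier result gives their optimal values.

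### 1.1 Contributions

1. We show that a noisy, iterative algorithm that learns a class of $2^d$ orthogonal concepts from $2^{o(d)}$ examples must give energy $\Omega(\varepsilon^3d)$ to each of $(1-\varepsilon)d$ examples (Theorem 2.1).
2. For parities, we find the optimal values of $B_{\rm norm}$, $B_{\rm flat}$, $B_{\rm test}$ and $B_{\rm prior}$ up to absolute constants, and we show that $B_{\rm Lip}$ is vacuous (Theorem 3.2).
3. We show that on a finite example space, a change of algorithm recovers the benefit of any prior up to a factor $O(\sqrt{\log|\mathcal Z|})$ (Theorem 4.1). Parities attain this factor.

### 1.2 Definitions

Logarithms are natural unless a base is shown, and $\mathbb E^{\mathcal G}$ denotes conditional expectation.

A **noisy, iterative algorithm** draws a data-independent seed $Y_0$ and observes (1) for $t=1,\dots,T$. Each $g_t:\mathcal Z\to\mathbb R^q$ is an arbitrary measurable map, chosen measurably from $Y_0,\dots,Y_{t-1}$. The output is any function of $Y_0,\dots,Y_T$. The integers $q$ and $T$ are unrestricted. This includes LD with any model and surrogate loss.

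We say that the algorithm **uses a held-out example** if its seed also contains an independent draw $Z_0\sim\mathcal D$. In that case $Z_0$ is added to $\mathcal G$ and is available to priors.

The **energy** of an example, and of a pair of examples, is

$$\mathcal E(z)=\sum_t\|g_t(z)\|^2,\qquad \mathcal E(z,z')=\sum_t\|g_t(z)-g_t(z')\|^2 .$$

We write $\mathcal I=\sum_t\|\zeta_t\|^2=\mathcal E(Z_{1,J},Z_{2,J})$.

Let $c_1,\dots,c_N:\mathcal X\to\{\pm1\}$ be concepts, and let $X$ have a fixed distribution on $\mathcal X$. Write $\mathcal D_s$ for the law of $(X,c_s(X))$, and $\mathcal D_0$ for the law of $X$ with an independent uniform label. The **effective dimension** of the class is

$$d=\log_2\big(N/\|\Gamma\|_{\rm op}\big),\qquad \Gamma_{ss'}=\mathbb E\,c_s(X)c_{s'}(X).$$

For orthogonal concepts $d=\log_2N$. In particular, the parities on $\{0,1\}^d$ with $X$ uniform have effective dimension $d$. If all pairwise correlations are at most $1/N$ in absolute value, as in the statistical query dimension of [4], then $d\ge\log_2N-1$.

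## 2 Learning Requires Many Examples of High Energy

In this section the target $s$ is uniform on $[N]$, the sample is drawn from $\mathcal D_s$, and the algorithm outputs a guess $\hat s$. Proofs are in Appendix B.

**Theorem 2.1.** *Consider a class of effective dimension $d$. Let $\varepsilon\in(0,1)$ and $n\le2^{\varepsilon d/24}$, and put*

$$m=\lfloor(1-\varepsilon)d\rfloor,\qquad b=2^{-16}\varepsilon^3d.$$

*Every noisy, iterative algorithm satisfies*

$$\mathbb P\Big[\hat s=s\ \text{ and }\ \#\{i:\mathcal E(Z_i)>b\}<m\Big]\le8\cdot2^{-\varepsilon d/24}.$$

Identifying a parity takes about $d$ labels. The theorem says that essentially this many examples must have high energy, even when exponentially many others are available at low energy. Neither the count nor the order of the energy can be increased.

**Proposition 2.2.** *Fix $\varepsilon\in(0,1]$. For parities and $2d\le n\le2^{d/2}$, there is an instance of LD with a linear surrogate loss for which the following holds with probability $1-o(1)$ as $d\to\infty$, uniformly in $s$ and $n$. It identifies $s$, at most $(1+2\varepsilon)d$ training examples have nonzero energy, and each of these has energy $16d$.*

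The bounds in [9] involve differences of gradients. Theorem 2.1 transfers to them by centering at an independent example.

**Corollary 2.3.** *In the setting of Theorem 2.1, even if the algorithm uses a held-out example,*

$$\min\big\{\mathbb P[\mathcal E(Z_J)>b],\ \mathbb P[\mathcal I>b]\big\}\ge\frac mn\Big(\mathbb P[\hat s=s]-32\cdot2^{-\varepsilon d/24}\Big).$$

**Remark 2.4.** Theorem 2.1 also covers minibatches that include each example independently. Regard the sequence of inclusion indicators as part of $X$, which leaves $\Gamma$ unchanged. The energy of an example is then summed over the steps that use it.

### 2.1 Outline of the Proof

Like Cheu and Ullman [7], we replace examples from $\mathcal D_0$ by examples from $\mathcal D_s$ one at a time. A replacement costs the correlation between the target and the likelihood ratio for inserting an example. The difficulty is that the other examples already determine $s$, and the likelihood ratio depends on them. Orthogonality of the concepts therefore does not make this correlation small.

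To control it, we repeat each observation with fresh noise $\xi'$, hidden from the algorithm. The likelihood ratio becomes a function of $\xi+\xi'$, while $\xi-\xi'$ is observable. Given $\xi$, these two vectors are mirror images. Gaussian concentration shows that a smoothed correlation that is small at $\xi-\xi'$ is also small at $\xi+\xi'$. We can thus restrict every hybrid to one observable event, and we need to show that this event is likely only under $\mathcal D_0$.

This works for examples of low energy. We track energy separately for each example, as in [8], and disclose an example when its energy is about to exceed $b$. Disclosed examples are reweighted so that replacing them costs nothing. The weights can be as large as $2^m$, and showing that their mean stays bounded is what allows $m$ to approach $d$.

## 3 Optimal Values of the Bounds

We first bound what any prior can achieve. The lemma below is a discrete-time form of a standard Hellinger process estimate [12]. Proofs for this section are in Appendix C.

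**Lemma 3.1.** *Let $Q_1,Q_2$ be laws of $(Y_0,\dots,Y_T)$ that agree on $Y_0$. Suppose that under each, $Y_t$ given the past is Gaussian with identity covariance, and that the two conditional means differ by $\zeta_t$. Put $\mathcal I=\sum_t\|\zeta_t\|^2$ and $\rho=\int\sqrt{dQ_1dQ_2}$. For every law $P$ and each $u\in\{1,2\}$,*

$$\frac{\sqrt{2\mathrm{KL}(Q_1\|P)}+\sqrt{2\mathrm{KL}(Q_2\|P)}}2\ \ge\ \frac{\arccos\rho}{\sqrt2}\ \ge\ \sqrt{\frac{\mathbb E_{Q_u}\min\{1,\mathcal I\}}{24}}.$$

*If $\mathcal I$ is constant, then $\rho=e^{-\mathcal I/8}$.*

Applying the lemma conditionally on everything available to the prior gives

$$B_{\rm prior}\ge24^{-1/2}\,\mathbb E\sqrt{\mathbb E^{\mathcal G}\min\{1,\mathcal I\}}.\tag{2}$$

Say that an algorithm **learns parities** if it outputs a classifier, not necessarily a parity, whose expected 0–1 risk is at most $1/8$ under every $\mathcal D_s$. For each bound $B$, let $B^*$ be the infimum of $\max_sB$ over noisy, iterative algorithms that learn parities from $n$ examples.

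**Theorem 3.2.** *For all sufficiently large $d$ and all $2d\le n\le2^{d/48}$,*

$$B^*_{\rm Lip}>1,\qquad B^*_{\rm norm}=\Theta\Big(\frac d{\sqrt n}\Big),\qquad B^*_{\rm flat}=\Theta\Big(\frac{d^{3/2}}n\Big),\qquad B^*_{\rm test}=\Theta\Big(\frac dn\Big),\qquad B^*_{\rm prior}=\Theta\Big(\frac dn\Big),$$

*with absolute constants. The lower bounds also hold for algorithms that use a held-out example. One instance of LD attains all four upper bounds.*

**Remark 3.3.** The sample size needed for a non-vacuous guarantee is therefore exponential in $d$ for $B_{\rm Lip}$. It is of order $d^2$ for $B_{\rm norm}$, of order $d^{3/2}$ for $B_{\rm flat}$, and of order $d$ for $B_{\rm test}$. With the test, the bound of [9] reaches the sample complexity of the learning problem. Without it, no choice of architecture, loss or schedule does.

**Remark 3.4.** The lower bounds use only orthogonality, so they hold for any class of $2^d$ orthogonal concepts, such as sparse parities. The lower bound on $B_{\rm prior}$ allows the prior to know the data distribution.

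## 4 The Largest Possible Gain from Testing

Parities have $\log|\mathcal Z|=\Theta(d)$, so Theorem 3.2 exhibits a gain of order $\sqrt{\log|\mathcal Z|}$. The next result shows that this is the most a prior can gain. Its proof is in Appendix D.

**Theorem 4.1.** *Let $\mathcal Z$ be finite and $\gamma\in(0,1)$. For every noisy, iterative algorithm $\mathcal A$ there is a noisy, iterative algorithm $\mathcal A'$, using one held-out example, with two properties. On every training set, the outputs of $\mathcal A$ and $\mathcal A'$ are within $\gamma^2$ in total variation. For every $\mathcal D$,*

$$B_{\rm flat}(\mathcal A')\le11\sqrt{1+8\log(2|\mathcal Z|/\gamma^2)}\;\big(B_{\rm prior}(\mathcal A)+\gamma\big).$$

The algorithm $\mathcal A'$ reads an example exactly when its energy is about to exceed one, and from then on computes that example's gradients itself. Recovering examples from gradient sums is also the basis of the simulation in [1]. With $\gamma=1/|\mathcal Z|$ the factor is $O(\sqrt{\log|\mathcal Z|})$, and by Theorem 3.2 this order cannot be reduced.

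**Remark 4.2.** The algorithm $\mathcal A'$ need not be LD on a fixed surrogate loss. Our constructions use one coordinate for each of exponentially many possible examples, and we make no claim of computational efficiency. We have not optimized the constants or the factor $\varepsilon^3$ in Theorem 2.1.

## A A Reflection Inequality for Gaussian Smoothing

**Lemma A.1.** *Let $\xi',\xi''$ be standard Gaussian vectors in $\mathbb R^k$, let $f:\mathbb R^k\to[0,1]$ be measurable, and let $G(x)=\mathbb Ef(x+\sqrt a\,\xi'')$ with $a>0$. For all $x\in\mathbb R^k$ and $\delta\in(0,1)$,*

$$\mathbb P\big[G(x-\xi')\le\delta\ \text{ and }\ G(x+\xi')>\delta^{1/4}\big]\le\delta^{a/16}.$$

*Proof.* If $f=0$ almost everywhere, there is nothing to prove. Otherwise $G>0$, and we put $\psi=\sqrt{\log(1/G)}$.

The function $\psi$ is $(2a)^{-1/2}$-Lipschitz. This is a known estimate [11, 20], and we recall the argument. Let $h\ne0$ and $u=\|h\|/\sqrt{2a}$. For $r>1$, Hölder's inequality and $f\le1$ give

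$$G(x+h)=\mathbb E\big[f(x+\sqrt a\,\xi'')\,e^{\langle\xi'',h\rangle/\sqrt a-u^2}\big]\le G(x)^{1-1/r}e^{(r-1)u^2}.$$

If $\psi(x)>u$, the choice $r=\psi(x)/u$ yields $\psi(x+h)\ge\psi(x)-u$. If $\psi(x)\le u$, that inequality is trivial.

It follows that $D(y)=\psi(x-y)-\psi(x+y)$ is $\sqrt{2/a}$-Lipschitz. It is also odd, so $\mathbb ED(\xi')=0$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $w$ with probability at most $e^{-w^2/(2L^2)}$ [5, Thm. 5.6]. On the event in the lemma, $D(\xi')>\frac12\sqrt{\log(1/\delta)}$, and the claim follows. ∎

## B Proofs of Section 2

### Proof of Theorem 2.1

Put

$$\lambda=2^{\varepsilon d/24},\qquad\delta=\lambda^{-12},\qquad v=32/\varepsilon,\qquad p=48/\varepsilon.$$

We may assume $\lambda>8$ and $m\ge1$. Since $pvb=3\varepsilon d/128\le\log\lambda$, we have

$$n\le\lambda,\qquad2^{m-d}\le\lambda^{-24},\qquad2^m\le\lambda^{24/\varepsilon-24},\qquad e^{pvb}\le\lambda.\tag{3}$$

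Attach to each example an independent tag, uniform on $(0,1)$, which the algorithm ignores. From now on $z$, $\mathcal D_s$ and $\mathcal D_0$ include the tag. The density of $\mathcal D_s$ with respect to $\mathcal D_0$ is $1+\varphi_s$, where $\varphi_s(z)=y\,c_s(x)$ for an example with input $x$ and label $y$. The Gram matrix of the $\varphi_s$ in $L^2(\mathcal D_0)$ is $\Gamma$. Writing $\mathbb E_s$ for the average over $s$, we get

$$\mathbb E_s\langle\varphi_s,f\rangle^2\le2^{-d}\|f\|^2\qquad\text{for all }f\in L^2(\mathcal D_0).\tag{4}$$

Also $N\ge2^d$, because $\|\Gamma\|_{\rm op}\ge1$.

**Step 1: disclosure and repeated observations.** The rules that choose $g_t$ define a run on any number of examples. We let step $t$ occur at time $t$, and sums over $t$ are restricted to $1\le t\le T$.

Call $z$ *heavy* if $\mathcal E(z)>b$. For heavy $z$, let $t(z)$ be the first step at which the partial sum of $\|g_t(z)\|^2$ exceeds $b$, and put $\sigma(z)=t(z)-1+\mathrm{tag}(z)$. Otherwise put $\sigma(z)=\infty$. In both cases

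$$\sum_{t<\sigma(z)}\|g_t(z)\|^2\le b.\tag{5}$$

The finite values $\sigma(Z_i)$ are almost surely distinct. Let $\tau$ be the $m$th smallest of them, or $T+1$ if there are fewer than $m$. An example is *disclosed* if $\sigma(Z_i)\le\tau$, so at most $m$ examples are disclosed. Since $g_t$ is known at time $t-1$, both $\sigma(z)$ and $\tau$ are stopping times once the examples are fixed.

Alongside $Y_t$, define $Y'_t=\sum_ig_t(Z_i)+\xi'_t$, where $\xi'$ is an independent copy of $\xi$. The algorithm never sees $Y'$. The *record* of a run is $(Y_0,\tau,(Y_t,Y'_t)_{t<\tau})$.

We use two facts about Gaussian densities. First, fix the examples of a run and add one more example $z$. The law of $(Y,Y')$ up to a stopping time then has density

$$\exp\sum_t\big(\langle\xi_t+\xi'_t,g_t(z)\rangle-\|g_t(z)\|^2\big)\tag{6}$$

with respect to its law without $z$. Here $\xi,\xi'$ are the noises of the run without $z$, and the sum is over steps up to that time. For $Y$ alone, the density is $\exp\sum_t(\langle\xi_t,g_t(z)\rangle-\frac12\|g_t(z)\|^2)$.

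Second, suppose that $X_t\sim\mathcal N(0,aI)$ is independent of the past and that $h_t$ is predictable. Then $L=\exp\sum_t(\langle X_t,h_t\rangle-\frac a2\|h_t\|^2)$ has mean one. Applying this to $rh_t$, for $r\ge1$, gives

$$\mathbb E\Big[L^r\,\mathbf 1\Big\{\sum_t\|h_t\|^2\le b\Big\}\Big]\le e^{r(r-1)ab/2}.\tag{7}$$

Let $\mathbb E_{j,k}$ denote expectation for a run on $j$ examples from $\mathcal D_s$ and $k$ examples from $\mathcal D_0$, with $j+k\le n$. Its *weight* $w_s\in[0,2^m]$ is the product of $1+\varphi_s(Z_i)$ over the disclosed examples that were drawn from $\mathcal D_0$. When $j=0$, the law of the run does not depend on $s$.

**Step 2: the weight has mean close to one when $j=0$.** For $r\le m$, let $w_s^{(r)}$ be the product of $1+\varphi_s(Z_i)$ over the first $r$ heavy examples in the order given by $\sigma$, or over all of them if there are fewer. Put $\mu(k,r)=\mathbb E_s\mathbb E_{0,k}w_s^{(r)}$. Note that $w_s^{(m)}=w_s$ and $\mu(k,0)=\mu(0,r)=1$. We have

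$$w_s^{(r+1)}-w_s^{(r)}=\sum_i\mathbf 1\{Z_i\text{ is heavy example number }r+1\}\;w_s^{(r)}\varphi_s(Z_i).$$

In the $i$th term, fix $Z_i=z$. The term is determined by the other examples and the observations before time $\sigma(z)$. We may therefore remove $z$ by a change of measure at that time. This gives

$$\mu(k,r+1)-\mu(k,r)=k\,\mathbb E_s\mathbb E_{0,k-1}\big[w_s^{(r)}\langle\varphi_s,\Psi_r\rangle\big],$$

where

$$\Psi_r(z)=\mathbf 1\big\{\sigma(z)<\infty,\ \#\{i:\sigma(Z_i)<\sigma(z)\}=r\big\}\exp\sum_{t<\sigma(z)}\Big(\langle\xi_t,g_t(z)\rangle-\tfrac12\|g_t(z)\|^2\Big).$$

The function $\Psi_r$ does not depend on $s$, and $\mathbb E\|\Psi_r\|^2\le e^b$ by (5) and (7). Let $\bar\mu\in[1,2^m]$ be the largest value of $\mu(k,r)$. By Cauchy–Schwarz, (4), and $(w_s^{(r)})^2\le2^rw_s^{(r)}$,

$$|\mu(k,r+1)-\mu(k,r)|\le n\,(2^r\bar\mu)^{1/2}(2^{-d}e^b)^{1/2}.$$

Summing over $r$ and using (3) gives $|\mu(k,r)-1|\le3n(\bar\mu\,2^{m-d}e^b)^{1/2}\le3\lambda^{-10}\sqrt{\bar\mu}$. Hence $\bar\mu\le2$, and

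$$|\mathbb E_s\mathbb E_{0,k}w_s-1|\le1/\lambda\qquad\text{for all }k\le n.\tag{8}$$

**Step 3: an observable event.** For $x\in(\mathbb R^q)^T$ and $a>0$, define

$$\Lambda_x^a(z)=\mathbf 1\{\sigma(z)>\tau\}\exp\sum_{t<\tau}\Big(\langle x_t,g_t(z)\rangle-\frac a2\|g_t(z)\|^2\Big),\qquad F_s^a(x)=\langle\varphi_s,\Lambda_x^a\rangle.$$

These random functions are determined by $(Y_0,\tau,(Y_t)_{t<\tau})$, and they depend only on the coordinates $x_t$ with $t<\tau$. Let $\xi''$ be a third independent copy of $\xi$, and let $\mathbb E''$ integrate over it alone. The Gaussian moment generating function gives

$$F_s^2(x)=\mathbb E''F_s^v(x+\sqrt{v-2}\,\xi'').\tag{9}$$

Here and below, a superscript on $F_s$ is the parameter $a$ and not a power. Define

$$G_s(x)=\mathbb E''\min\big\{1,\ |F_s^v(x+\sqrt{v-2}\,\xi'')|/\lambda\big\},\qquad A_s=\{G_s(Y-Y')\le\delta\}.$$

The event $A_s$ is the same function of the record in every run. In every run, $Y-Y'=\xi-\xi'$.

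Put $X^\pm=\xi\pm\xi'+\sqrt{v-2}\,\xi''$. Each $X_t^\pm$ is $\mathcal N(0,vI)$ and independent of the past, and $\mathbf 1\{t<\tau\}g_t(z)$ is predictable. By (5) and (7), in every run and for every $z$,

$$\mathbb E\big[\Lambda^v_{X^\pm}(z)^r\big]\le e^{r(r-1)vb/2}\qquad(r\ge1).\tag{10}$$

By Jensen's inequality, $\mathbf 1_{A_s^c}\le(\lambda\delta)^{-2}\,\mathbb E''|F_s^v(X^-)|^2$. When $j=0$, the function $\Lambda^v_{X^-}$ does not depend on $s$. Thus (4), (10) and (3) give

$$\mathbb E_s\mathbb E_{0,n}[w_s\mathbf 1_{A_s^c}]\le2^m\lambda^{22}\,2^{-d}e^{vb}\le1/\lambda.\tag{11}$$

**Step 4: replacing one example.** Let $H_s\in[0,1]$ be any function of $s$ and $(Y_0,\tau,(Y_t)_{t<\tau})$. Put

$$M_H(j,k)=\mathbb E_s\mathbb E_{j,k}[w_sH_s\mathbf 1_{A_s}],$$

and write $M_1$ for the case $H_s\equiv1$. We claim that for $j+k<n$,

$$|M_H(j+1,k)-M_H(j,k+1)|\le\lambda^{-2}\big(M_1(j,k)+1\big).\tag{12}$$

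Both runs on the left consist of a $(j,k)$ sample and one further example $z$. Integrate $z$ against $\mathcal D_0$ in both. In the first run, $z$ always contributes the factor $1+\varphi_s(z)$, through its density. In the second, it contributes that factor only when it is disclosed, through the weight. The two factors differ by $\varphi_s(z)\mathbf 1\{\sigma(z)>\tau\}$.

Let $\tau^-$ be defined like $\tau$, on the same trajectory, but counting only the other examples. The events $\{\sigma(z)>\tau\}$ and $\{\sigma(z)>\tau^-\}$ coincide, and on them $\tau=\tau^-$. On this event, the record and the weight of the other examples are determined by those examples and the observations before $\tau^-$. Applying (6) at time $\tau^-$ and integrating over $z$, we obtain

$$M_H(j+1,k)-M_H(j,k+1)=\mathbb E_s\mathbb E_{j,k}\big[w_sH_s\mathbf 1_{A_s}F_s^2(\xi+\xi')\big].\tag{13}$$

By (9) and the inequality $u\le\lambda\min\{1,u/\lambda\}+\lambda^{1-p}u^p$ for $u\ge0$,

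$$|F_s^2(\xi+\xi')|\le\lambda G_s(\xi+\xi')+\lambda^{1-p}\,\mathbb E''|F_s^v(X^+)|^p.$$

For the first term, condition on $s$, the seed, the examples and $\xi$. This fixes $w_s$ and the function $G_s$. The vector $\xi'$ remains standard Gaussian, because the algorithm does not see $Y'$. Lemma A.1 with $a=v-2$ gives

$$\mathbb E_{\xi'}\big[\mathbf 1_{A_s}G_s(\xi+\xi')\big]\le\delta^{1/4}\,\mathbb P_{\xi'}[A_s]+\delta^{(v-2)/16}.$$

For the second term, Jensen's inequality, (10) and (3) give $\mathbb E|F_s^v(X^+)|^p\le e^{p^2vb/2}\le\lambda^{p/2}$. The absolute value of (13) is therefore at most

$$\lambda\delta^{1/4}M_1(j,k)+2^m\lambda\,\delta^{(v-2)/16}+2^m\lambda^{1-p/2}\ \le\ \lambda^{-2}M_1(j,k)+\lambda^{-21}+\lambda^{-23}.$$

This proves (12).

**Step 5: conclusion.** Let $\bar M\le2^m$ be the largest value of $M_1(j,k)$ with $j+k\le n$. By (8), $M_1(0,k)\le2$. Applying (12) at most $n\le\lambda$ times gives $\bar M\le2+(\bar M+1)/8$, so $\bar M\le3$. Hence, for every $H$,

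$$|M_H(n,0)-M_H(0,n)|\le4/\lambda.$$

Take $H_s=1-\mathbf 1\{\tau=T+1,\ \hat s=s\}$. This is the indicator of the complement of the event in the theorem. In the $(0,n)$ run, $\hat s$ is independent of $s$. By (8), (11) and $N\ge2^d$,

$$M_H(0,n)\ge\mathbb E_s\mathbb E_{0,n}w_s-\mathbb E_s\mathbb E_{0,n}[w_s\mathbf 1_{A_s^c}]-2^m/N\ge1-3/\lambda.$$

The $(n,0)$ run is the true run, and its weight is one. Therefore $\mathbb P[H_s=1]\ge M_H(n,0)\ge1-7/\lambda$. ∎

### Proof of Proposition 2.2

Choose $K\subseteq\{0,1\}^d$ of size $\lceil(1+\varepsilon)d\,2^d/n\rceil$ on which every nonconstant parity has average at most $1/d$ in absolute value. Such a set exists for large $d$. Indeed $|K|\ge2^{d/2}$, and by Hoeffding's inequality for sampling without replacement, a random set of this size fails with probability at most $2^{d+1}e^{-|K|/(2d^2)}<1$. Put $\alpha=|K|2^{-d}$, so that $n\alpha=(1+\varepsilon)d+o(1)$.

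Run LD on $\mathbb R^K$ with

$$\tilde\ell((x,y),w)=-y\,w_x\mathbf 1\{x\in K\},\qquad W_0=0,\qquad\eta_t=n,\qquad\beta_t=2n,\qquad T=16d.$$

Then $g_t(x,y)=y\,e_x\mathbf 1\{x\in K\}$, and the energy of $(x,y)$ is $16d\,\mathbf 1\{x\in K\}$. Let the parameter $w$ represent the first parity that agrees with $\mathrm{sign}(w_x)$ wherever $|w_x|>T/2$, or the constant parity if there is none.

If $x\in K$ occurs $n_x$ times in the sample, then $(W_T)_x$ equals $Tn_xc_s(x)$ plus $\mathcal N(0,T)$ noise. Except with probability $2^{d+1}e^{-2d}$, all these noises are smaller than $T/2$ in absolute value. In that case thresholding recovers exactly the training examples with inputs in $K$.

The number of such examples is binomial, and it lies between $(1+\varepsilon/2)d$ and $(1+2\varepsilon)d$ with probability $1-o(1)$. Given their number, their inputs are IID uniform on $K$. When the number is in this range, some wrong parity agrees with all of them with probability at most

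$$2^d\Big(\frac{1+1/d}2\Big)^{(1+\varepsilon/2)d}\le e^2\,2^{-\varepsilon d/2}=o(1).\qquad∎$$

### Proof of Corollary 2.3

Let $Z'$ be a further independent example. Suppose first that $Z'$, and the held-out example if there is one, are drawn from $\mathcal D_0$. They can then be regarded as part of a data-independent seed.

Replace $g_t(z)$ by $g_t(z)-g_t(Z')$. The new algorithm recovers the original observation by adding $n\,g_t(Z')$, so it can produce the same output. Its energies are $\mathcal E(Z_i,Z')$. By Theorem 2.1, the event

$$\hat s=s\quad\text{and}\quad\#\{i:\mathcal E(Z_i,Z')>b\}<m$$

has probability at most $8\cdot2^{-\varepsilon d/24}$.

Drawing the two additional examples from $\mathcal D_s$ instead multiplies this probability by at most $4$, since $d\mathcal D_s/d\mathcal D_0\le2$. The expected number of indices $i$ with $\mathcal E(Z_i,Z')>b$ is then at least $m(\mathbb P[\hat s=s]-32\cdot2^{-\varepsilon d/24})$. Since $\mathcal E(Z_J,Z')$ has the law of $\mathcal I$, dividing by $n$ proves the claim for $\mathcal I$. The same argument without centering proves it for $\mathcal E(Z_J)$. ∎

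## C Proofs of Section 3

### Proof of Lemma 3.1

The angle $\angle(Q,P)=\arccos\int\sqrt{dQ\,dP}$ is a distance between unit vectors in $L^2$, so it satisfies the triangle inequality. Jensen's inequality and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ give

$$\mathrm{KL}(Q\|P)\ge-2\log\cos\angle(Q,P)\ge\angle(Q,P)^2.$$

This proves the first inequality.

For the second, take $u=1$, the other case being symmetric. Let $L=dQ_2/dQ_1$, and take expectations under $Q_1$. With $\xi_t$ the noise under $Q_1$,

$$\sqrt L\,e^{\mathcal I/8}=\exp\sum_t\big(-\tfrac12\langle\xi_t,\zeta_t\rangle-\tfrac18\|\zeta_t\|^2\big),$$

which has mean one. Since $\rho=\mathbb E\sqrt L$, this proves the last assertion of the lemma. It also gives $\mathbb E[\sqrt L\,\mathcal I]\le8(1-\rho)$. Moreover, $Q_1[\sqrt L<\frac12]\le4\,\mathbb E(1-\sqrt L)^2=8(1-\rho)$. Hence

$$\mathbb E\min\{1,\mathcal I\}\le2\,\mathbb E[\sqrt L\,\mathcal I]+Q_1[\sqrt L<\tfrac12]\le24(1-\rho)\le12(\arccos\rho)^2.\qquad∎$$

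### Proof of Theorem 3.2

*Lower bounds.* Let $\hat s$ index a parity closest to the output classifier. Distinct parities disagree on half of the inputs, so $\hat s=s$ whenever the risk is below $1/4$. By Markov's inequality, $\mathbb P[\hat s=s]\ge\frac12$. Apply Corollary 2.3 with $\varepsilon=\frac12$, so that $b=2^{-19}d$. For large $d$ we have $b\ge1$ and, with $s$ uniform,

$$\mathbb P[\mathcal E(Z_J)>b]\ge\frac d{5n},\qquad\mathbb P[\mathcal I>b]\ge\frac d{5n}.\tag{14}$$

Each of these inequalities therefore holds for some fixed $s$. Using $\sqrt x\ge x$ on $[0,1]$, and (2) for the last bound, we obtain

$$\max_sB_{\rm norm}\ge\sqrt{\frac{bd}{5n}},\qquad\max_sB_{\rm flat}\ge\frac{\sqrt b\,d}{10n},\qquad\max_sB_{\rm test}\ge\max_sB_{\rm prior}\ge\frac d{25n}.$$

Now consider $B_{\rm Lip}$. By (14), $\sum_tL_t^2>b$. Condition on everything available to the prior. Append to $Y_t$ one Gaussian coordinate of unit variance and mean $\pm\frac12(4L_t^2-\|\zeta_t\|^2)^{1/2}$, with the sign determined by $U_J$. The algorithm and the statistic $\Delta_t$ ignore this coordinate. The conditional means under the two hypotheses are now at distance exactly $2L_t$. Call the resulting laws $Q_1$ and $Q_2$.

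Given $\theta$, let $P$ have Gaussian steps whose mean is the average of these two means, with weights $\theta(\Delta_{t-1})$ and $1-\theta(\Delta_{t-1})$. By the chain rule,

$$2\,\mathrm{KL}(Q_u\|P)=\mathbb E_{Q_u}\sum_t4L_t^2\big(\mathbf 1\{u=1\}-\theta(\Delta_{t-1})\big)^2,$$

which is the quantity under the square root in $B_{\rm Lip}$. Lemma 3.1 gives $B_{\rm Lip}\ge\arccos(e^{-b/2})/\sqrt2$. As $d\to\infty$, this tends to $\pi/(2\sqrt2)>1$.

*Upper bounds.* Use the instance of Proposition 2.2 with $\varepsilon=1$. For large $d$ it learns parities, and $\alpha\le3d/n$. The value $a=\|\zeta_t\|^2$ lies in $\{0,1,2\}$, does not depend on $t$, and is determined by $\mathcal G$. It is nonzero with probability at most $2\alpha$. Therefore

$$B_{\rm norm}=\sqrt{16d\alpha}\le\frac{7d}{\sqrt n},\qquad B_{\rm flat}\le\alpha\sqrt{32d}\le\frac{17d^{3/2}}n.$$

For the test, take $\theta(x)=\mathbf 1\{x>0\}$. Given $\mathcal G$, the statistic $\Delta_t$ has law $\mathcal N(\pm ta/2,\,ta)$, with the plus sign when $U_J=1$. The test thus errs at time $t$ with probability at most $e^{-ta/8}$. For $a\in\{1,2\}$ we have $\sum_{t\ge0}ae^{-ta/8}\le a+8\le10$. Hence

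$$B_{\rm prior}\le B_{\rm test}\le2\alpha\sqrt{10}\le\frac{19d}n.\qquad∎$$

## D Proof of Theorem 4.1

Put $\kappa^2=8\log(2|\mathcal Z|/\gamma^2)$. The algorithm $\mathcal A'$ maintains a simulated trajectory of $\mathcal A$, from which it computes $g_t$. Let

$$\bar g_t(z)=g_t(z)-g_t(Z_0),\qquad K_t=\Big\{z:\sum_{t'\le t}\|\bar g_{t'}(z)\|^2>1\Big\},\qquad K_0=\emptyset.$$

It replaces step $t$ of $\mathcal A$ by two steps, padding with zeros to a common dimension.

1. It uses the map $z\mapsto\kappa e_z\mathbf 1\{z\in K_t\setminus K_{t-1}\}$. For each $z\in K_t\setminus K_{t-1}$, it divides coordinate $z$ of the observation by $\kappa$ and rounds to an integer $\hat n_z$.
2. It uses the map $z\mapsto\bar g_t(z)\mathbf 1\{z\notin K_t\}$. It adds $n\,g_t(Z_0)+\sum_{z\in K_t}\hat n_z\bar g_t(z)$ to the observation, and takes the result as the simulated $Y_t$.

At the end it applies the output map of $\mathcal A$ to the simulated trajectory.

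Condition on all the examples. Each $z$ is read at most once, with fresh noise. The probability that some $\hat n_z$ differs from the multiplicity of $z$ in $S$ is therefore at most $2|\mathcal Z|e^{-\kappa^2/8}=\gamma^2$. Couple $\mathcal A$ to $\mathcal A'$ by giving it the same seed and the noise of the second steps. If no rounding error occurs, the simulated trajectory equals the trajectory of $\mathcal A$. This proves the first property.

For the second, write $e(z,z')=\min\{1,\mathcal E(z,z')\}$, computed on the trajectory of $\mathcal A$. The energy of $z$ under $\mathcal A'$ is always at most $1+\kappa^2$. If no rounding error occurs, it is at most $(1+\kappa^2)\,e(z,Z_0)$.

Let $Z'_J$ be the unused example in column $J$ of the supersample. The total incoherence $\mathcal I'$ of $\mathcal A'$ is at most twice the sum of the energies of $Z_J$ and $Z'_J$ under $\mathcal A'$. Also $e(Z'_J,Z_0)\le2e(Z_J,Z'_J)+2e(Z_J,Z_0)$. It follows that

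$$\mathbb E^{\mathcal G}\mathcal I'\le2(1+\kappa^2)\Big(3\,\mathbb E^{\mathcal G}e(Z_J,Z_0)+2\,\mathbb E^{\mathcal G}e(Z_J,Z'_J)+2\gamma^2\Big).$$

The run of $\mathcal A$ depends on the examples only through $S$, and the triples $(S,J,Z_0)$ and $(S,J,Z'_J)$ have the same law. By (2), the square root of each of the two conditional expectations on the right has mean at most $\sqrt{24}\,B_{\rm prior}(\mathcal A)$. Subadditivity of the square root now gives

$$B_{\rm flat}(\mathcal A')\le\sqrt{\frac{1+\kappa^2}2}\Big((\sqrt3+\sqrt2)\sqrt{24}\,B_{\rm prior}(\mathcal A)+\sqrt2\,\gamma\Big)\le11\sqrt{1+\kappa^2}\,\big(B_{\rm prior}(\mathcal A)+\gamma\big).\qquad∎$$
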